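# The Giving Game with Many Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hand out K balls to N players. Each player keeps a tally of what she has received from every other player, and passes a ball only to someone at the top of her tally. Which pairs of players are still exchanging balls in the long run?

For one ball, Weijland proved that just one pair is left. We prove that K balls leave at most K pairs. In fact, if each ball counts for at least 1 and the initial tallies lie between 0 and MAX, then at most K pairs ever make more than MAX passes. The balls may have different weights, and they may be held back, passed simultaneously or delayed on their way. Both numbers, K and MAX, are optimal.

For instantaneous passes, made one at a time, we also describe the graph of surviving pairs. With equal weights, every graph with 1 to K edges can occur. If players never face a tie, then for any weights the possible graphs, over all real initial tallies, are exactly the forests with 1 to K edges. If the ball to be passed is drawn uniformly at random, the surviving pairs are almost surely disjoint.

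In the same setting, with unit weights and integer tallies, we decide in polynomial time whether a given pair can survive. The case K = 1 answers a question of Weijland. With general weights the problem is NP-hard.

## INTRODUCTION

Consider N agents who pass tokens around. An agent who receives a token credits the sender with the weight of that token. An agent who gives a token away chooses a receiver with the highest credit in her books. The books may contain an arbitrary history when play begins.

With one token of weight 1 this is the Giving Game of Weijland [1]. His Stabilization Theorem says that the token ends up going back and forth between two agents. He asked under which conditions such a *community effect* persists in richer games, for instance with several weighted tokens, or with agents who may keep tokens in stock.

A small case shows that the statement has to change. Take agents *A, B, C* without history, and give one token of weight 1 to *A* and one to *C*. Both pass their token to *B*. Now *B* likes them equally, so she may hand the tokens back crosswise. This can go on forever, and each token keeps visiting all three agents.

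Still, the two tokens keep only two pairs busy. One might expect more pairs in other cases, since tokens can wander from pair to pair and a heavy token can make up for many light ones. Our main result is that this never happens: with K tokens of weight at least 1 and initial values at most MAX, all but at most K pairs are used at most MAX times (Stabilization Theorem II.5). This holds for every order of play and also when passes take time.

The later sections assume instantaneous passes. We study which graphs the surviving pairs can form (Theorems III.1 and III.3), and show that connected pairs trade equal amounts up to a bounded error (Theorem IV.3). Under a random order of play, every single token almost surely ends up alternating between two agents (Theorem IV.5). Finally, for unit weights and integer values, we give a polynomial algorithm for recognizing stability pairs, a problem left open in [1] for one token (Flow Theorem V.1).

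## I DEFINITION

We keep the vocabulary of [1], but allow real values. There are N ≥ 2 agents. A *preference matrix* **M** assigns a non-negative real value to each cell $(X,Y)$ with $X\ne Y$. This cell lies in column $X$ and row $Y$, and holds the credit that $X$ has given to $Y$.

NOTATION  We write $\max(X)$ for the largest value in column $X$, and $\mathrm{gap}(X,Y)$ for $\max(X)$ minus the value of $(X,Y)$. A cell is *blue* if its gap is zero, and *white* otherwise. A pair $\{X,Y\}$ is *blue*, *turquoise* or *white* if two, one or none of the cells $(X,Y)$ and $(Y,X)$ are blue. "At time $i$", or a subscript $i$, refers to the matrix $\mathbf M_i$ just before step $i$.

DEFINITION I.1  A *Giving Game with K tokens* consists of a preference matrix $\mathbf M_0$ and K ≥ 1 tokens, each with an initial holder and a real *weight* of at least 1. MAX denotes the largest value in $\mathbf M_0$.

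The lower bound on the weights only fixes the unit of measurement.

DEFINITION I.2  A *game sequence* is an infinite sequence of steps $0,1,2,\dots$ At step $i$ one token passes from its holder $X$ to another agent $Y$, such that:

a) $(X,Y)$ is blue in $\mathbf M_i$;

b) $\mathbf M_{i+1}$ arises from $\mathbf M_i$ by adding the weight of the token to $(Y,X)$.

We call this a step $XY$, and say that it *uses* the pair $\{X,Y\}$. It is *forced* if $(X,Y)$ is the only blue cell in column $X$. The sequence is *fair* if every token moves infinitely often.

Nothing prescribes which token moves next. So an agent may hold a token for any length of time, or for good.

DEFINITION I.3  A *relaxed game sequence* is defined in the same way, with the weaker rules:

a′) step $i$ has a *dispatch time* $j\le i$ such that $(X,Y)$ is blue in $\mathbf M_j$ and the token does not move at steps $j,\dots,i-1$;

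b′) $\mathbf M_{i+1}$ arises from $\mathbf M_i$ by adding to $(Y,X)$ any amount that is at least the weight of the token.

A game sequence is a relaxed one in which we take $j=i$. Rule a′ covers tokens that are sent at time $j$ and arrive at step $i$. It also covers rounds of simultaneous passes: list the passes of a round in any order, and let $j$ be the start of the round.

Rule b′ covers fading memory. If an agent multiplies her column by $\lambda\in(0,1]$ before each receipt, the colors are the same as if she had instead multiplied her $n$-th increment by $\lambda^{-n}$.

DEFINITION I.4  A *stability pair* of a (relaxed) game sequence is a pair that is used infinitely often. These pairs and their agents form the *stability graph*, whose connected components are the *communities*. A *stability pair of a game* is a stability pair of at least one of its game sequences.

## II STABILITY

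Throughout this section we fix a relaxed game sequence. The idea is to watch the moment at which the maximum of each column first rises.

DEFINITION II.1  A step is a *record* if it strictly raises the maximum of the receiver's column. An agent is *asleep* at time $i$ if she has received no record before step $i$, and *awake* otherwise. Step $i$ is *quiet* if its receiver is asleep at time $i+1$, and *loud* otherwise.

Since values never decrease, we have three basic facts.

- (F1) A white cell $(Y,X)$ can turn blue only through a step $XY$.
- (F2) A blue cell $(Y,X)$ stays blue as long as $Y$ receives no record. A step $XY$ made while it is blue is a record.
- (F3) Right after a record $XY$, the cell $(Y,X)$ is the only blue cell in column $Y$.

NOTATION  The *network* of $\mathbf M_0$ is the directed graph with an *arc* $XY$ whenever $(X,Y)$ is blue and $(Y,X)$ is white in $\mathbf M_0$. The *capacity* of this arc is $\mathrm{gap}_0(Y,X)$, which is at most MAX. A pair carries at most one arc.

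LEMMA II.2  A pair that is white in $\mathbf M_0$ is never used. Every quiet step follows an arc, and the total weight of the quiet steps along an arc is at most its capacity.

PROOF  By (F1), both cells of a white pair stay white until the pair has been used. So there cannot be a first step that uses it.

After a quiet step $XY$ the maximum of column $Y$ still has its initial value. Hence the quiet steps $XY$ have total weight at most $\mathrm{gap}_0(Y,X)$. If there is such a step, then $(Y,X)$ is white in $\mathbf M_0$. As the pair is used, $(X,Y)$ is blue in $\mathbf M_0$. □

The next lemma is the heart of the argument.

LEMMA II.3  Let step $i$ be a step $XY$, and suppose $X$ is awake at its dispatch time. Then some earlier step $YX$ is loud, and step $i$ is loud as well.

PROOF  Let $j$ be the dispatch time, and let $r<j$ be the step at which $X$ received her first record. If that record came from $Y$, put $h=r$. Otherwise $(X,Y)$ is white at time $r+1$ by (F3). It is blue at time $j$, so by (F1) some step $h$ with $r<h<j$ is a step $YX$. In both cases step $h$ is a loud step $YX$, and $h<i$.

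The cell $(Y,X)$ was blue at the dispatch time of step $h$. If $Y$ is asleep at time $i$, then by (F2) this cell is still blue and step $i$ is a record. So $Y$ is awake at time $i+1$ in any case. □

LEMMA II.4  If the sender of a step is asleep at its dispatch time, then all earlier steps of the same token are quiet.

PROOF  After a loud step the token is with an agent who is awake. She is still awake at the dispatch time of the token's next step, so that step is loud by Lemma II.3. By induction, all later steps of this token have senders who are awake at dispatch. □

If a pair is used by a loud step, we call the first such step its *founding step*.

THEOREM II.5 (STABILIZATION)  In every relaxed game sequence with K tokens there is a set $F$ of at most K pairs with the following property. A pair outside $F$ is either never used, or is used only along its arc, with total weight at most the capacity of that arc. In particular:

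1. At most K pairs are used more than MAX times.
2. There are at most K stability pairs, and each is used infinitely often in both directions.

PROOF  Let $F$ be the set of pairs that have a founding step. The sender of a founding step is asleep at dispatch, since otherwise Lemma II.3 would give an earlier loud step on the same pair. By Lemma II.4, a founding step is therefore the first loud step of its token. So each token makes at most one founding step, and $|F|\le K$.

Pairs outside $F$ are used by quiet steps only, and Lemma II.2 gives the stated property. As weights are at least 1, each of these pairs is used at most MAX times.

Finally, suppose $XY$ occurs infinitely often and $YX$ finitely often. Then the value of $(X,Y)$ is bounded. Some token makes infinitely many steps $XY$, and their dispatch times tend to infinity. Thus $(X,Y)$ is blue at arbitrarily late times, and $\max(X)$ is bounded. But $X$ receives that token infinitely often, and each receipt adds at least 1 to her column. This is a contradiction. □

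For K = 1 we recover [1, Theorem II.5]. For any $K\le\binom N2$, at most $\left(\binom N2-K\right)\cdot\mathrm{MAX}$ steps take place outside the K busiest pairs. Corollary III.4 will show that this number is attained.

EXAMPLE  Take the matrix below, with a token of weight 1 at *A* and a token of weight 3 at *B*.

|   | *A* | *B* | *C* |
|---|---|---|---|
| *A* |   | 0 | 2 |
| *B* | 2 |   | 0 |
| *C* | 0 | 2 |   |

*Figure 1. A matrix with arcs AB, BC and CA, each of capacity 2.*

Let the light token make the quiet steps *AB, BC, CA*. Next let the heavy token make the step *BC*. This wakes *C* and founds {*B, C*}. The light token can make one more quiet step *AB*, which turns (*B, A*) blue. If it now returns to *A*, it wakes her and founds {*A, B*}. Each token has then made its one founding step.

[END EXAMPLE]

## III COMMUNITIES

From here on we consider game sequences in the sense of Definition I.2.

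The tail of a game sequence from time $s$ is a game sequence with initial matrix $\mathbf M_s$. To *restart at* $s$ means to apply Section II to this tail, so that everybody is asleep again at time $s$. For instance, restarting and using Lemma II.2 shows that a pair that is white at some time is never used again.

NOTATION  Fix a time $n_0$ from which only stability pairs are used, and only by tokens that move infinitely often. From then on each of these tokens stays within one community. We call it a *token of* that community.

THEOREM III.1 (COMMUNITY THEOREM)  In every game sequence:

1. Each community has at least as many tokens as pairs.
2. If all but finitely many steps are forced, then each community is a tree.

PROOF  (1) Restart at $n_0$. There are finitely many quiet steps, so every pair of the community has a founding step. These steps are made by tokens of the community, and no token makes two of them.

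(2) Restart after $n_0$ and after the last step that is not forced. Suppose a community contains a cycle. All agents on it receive infinitely often, so all wake up. Let $X$ be the last of them to wake up, and let $Y$ and $Z$ be her neighbors on the cycle.

The founding step of $\{X,Y\}$ cannot be $YX$, because right after it $X$ would be awake and $Y$ asleep. So it is $XY$, and $X$ makes it while asleep. Likewise $X$ makes a step $XZ$ while asleep. By (F2), both $(X,Y)$ and $(X,Z)$ are blue at the later of these two steps. That step is not forced, a contradiction. □

COROLLARY III.2  Fix the weights. For Lebesgue-almost every initial matrix, all communities of all game sequences are trees.

PROOF  A tie can arise only if two initial values in one column differ by an integer combination of the weights. Such matrices lie in countably many hyperplanes. □

Both parts of Theorem III.1 have a converse.

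THEOREM III.3 (REALIZATION)  Let $H$ be a non-empty graph without isolated vertices on some of the agents. Divide the K tokens among its components so that each component gets at least as many tokens as it has edges. In each of the following cases there is, for suitable initial holders, a fair game sequence with stability graph $H$ and with this division of the tokens.

1. All weights are 1. Here we can take $\mathbf M_0=0$.
2. $H$ is a forest and the weights are arbitrary. Here, for a suitable real $\mathbf M_0$, all steps are forced.

PROOF  (1) Number the agents of $H$. Give each agent one token for each neighbor with a lower number, and put the spare tokens anywhere in their components. Play in rounds. In a round the agents take turns in increasing order, and on her turn an agent *receives* one token from each neighbor.

Outside her own turn, an agent's column has equal values for all her neighbors and zeros elsewhere. So she may pass to any neighbor. She also has the tokens to do so: her initial stock serves the lower neighbors, and what she receives on her turn serves the higher ones. After the round she holds as many tokens as before. If every agent always passes the token she has held longest, the sequence is fair.

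(2) Different components do not interact and their steps can be interleaved. So we may assume that $H$ is a tree, and we choose a root. Split the tokens into non-empty *bundles*, one for each edge. Let $w_{XY}\ge1$ be the total weight of the bundle of $\{X,Y\}$. Each bundle starts at the child end of its edge.

Give the cells $(X,Y)$ of neighbors initial values in the interval $(0,1)$, and all other cells the value 0. We require two things:

- In the column of each agent other than the root, the parent has the strictly largest value.
- For each $X$, the progressions $\{\mathbf M_0(X,Y)+n\,w_{XY}: n=0,1,2,\dots\}$ of different neighbors $Y$ are disjoint.

Such values can be chosen one by one, parent first, since the second requirement excludes only countably many numbers each time.

A *delivery* from $Y$ to $X$ passes the bundle of $\{X,Y\}$, token by token. Between deliveries, define the *offer* of $Y$ at $X$ as the current value of $(X,Y)$ plus $w_{XY}$. The unique neighbor with the smallest offer is *due* at $X$. We only make deliveries from a neighbor who is due at the receiver.

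Initially all offers at $X$ exceed $\max(X)$. A delivery by the due neighbor makes her cell the only maximum, and again leaves all offers above the maximum. So the only blue cell of $X$ is that of the neighbor who delivered last, or that of her parent if nobody has delivered yet. (The root will receive before she sends.)

Call $Y$ *at rest* if she and each of her descendants hold the bundle of their parent edge and have the parent as their only blue cell. Initially all agents other than the root are at rest. If $Y$ is at rest and is due at her parent $X$, define VISIT($Y$) as follows:

(i) $Y$ delivers to $X$.

(ii) While the neighbor due at $Y$ is a child $Z$, perform VISIT($Z$).

(iii) $X$ delivers to $Y$.

We claim that VISIT($Y$) terminates, consists of legal forced steps, leaves $Y$ at rest, and changes no cell other than $(X,Y)$ outside the columns of $Y$ and her descendants. We use induction on the height of $Y$.

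Part (i) is legal and forced because $Y$ is at rest. The induction hypothesis applies to each call in (ii). Each call raises the offer of a child at $Y$ by at least 1, while the offer of $X$ at $Y$ stays fixed. So the loop ends, with $X$ due at $Y$. Column $X$ has not changed since (i), so (iii) is legal and forced. It leaves $Y$ at rest. This proves the claim.

Now repeat forever a VISIT of the child who is due at the root. Suppose an agent receives infinitely many deliveries. Then each of her neighbors makes infinitely many of them, since the others can deliver only finitely often while one offer stays fixed. Working down from the root, we find that every bundle crosses its edge infinitely often. □

So with equal weights the possible stability graphs are exactly the graphs with 1 to K edges. With forced steps and any given weights, they are exactly the forests with 1 to K edges. Moreover, the two bounds in Theorem II.5(1) can be attained together.

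COROLLARY III.4  Let N ≥ 3 be odd, let $m\ge0$ be an integer, and choose any K distinct pairs. There is a game with K tokens of weight 1 and MAX $=m$, having a game sequence that uses the chosen pairs infinitely often and every other pair exactly $m$ times.

PROOF  Identify the agents with the integers modulo N, and direct each pair from $X$ to $Y$ when $Y-X\in\{1,\dots,(N-1)/2\}$. In that case give $(X,Y)$ the value $m$ and $(Y,X)$ the value 0. This directed graph is connected and has equal in- and out-degrees, so it has an Euler circuit.

Place the tokens as in Theorem III.3(1) for the chosen pairs, and send one of them around the circuit $m$ times. No value exceeds $m$, so all these steps are legal. Afterwards the token is home and every cell has value $m$. Adding a constant to all cells does not affect the colors, so we can continue as in Theorem III.3(1). □

## IV SHARES

We now look at the trade inside a community. The first task is to see how far a partner can fall behind.

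LEMMA IV.1  Suppose $(Y,X)$ is white at time $s$ and is next blue at time $u$. Then $X$ receives no record at steps $s,\dots,u-1$. For $s\le t<u$, the steps $XY$ among steps $t,\dots,u-1$ have total weight at least $\mathrm{gap}_t(Y,X)$.

PROOF  By (F1), step $u-1$ is $XY$. So the pair is not white at any of the times $s,\dots,u-1$, which means that $(X,Y)$ is blue at all these times. None of the steps $s,\dots,u-1$ is $YX$. A record for $X$ at such a step $j$ would thus come from a third agent and have $j\le u-2$. By (F3) it would make $(X,Y)$ white at time $j+1$, which is impossible. The second statement holds because $\max(Y)$ never decreases. □

NOTATION  Fix a time $n_1$ such that every stability pair is used in both directions between times $n_0$ and $n_1$. It exists by Theorem II.5. For a given community, let $v$ be its number of agents, $e$ its number of pairs, and $W$ the total weight of its tokens.

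LEMMA IV.2  For every pair $\{X,Y\}$ of the community and every $t\ge n_1$ we have $\mathrm{gap}_t(Y,X)\le W$.

PROOF  Suppose $(Y,X)$ is white at time $t$. Let $s$ be the last time before $t$, and $u$ the first time after $t$, at which it is blue. Both exist, and $s\ge n_0$. By (F2), step $s$ is a record for $Y$.

Restart at $s$. Then $Y$ is awake from time $s+1$. By Lemma IV.1, applied from time $s+1$, agent $X$ is asleep up to time $u$. So all steps $XY$ among steps $t,\dots,u-1$ are loud and have a sleeping sender. By Lemma II.4 they are made by different tokens, so their total weight is at most $W$. By Lemma IV.1 it is at least $\mathrm{gap}_t(Y,X)$. □

THEOREM IV.3 (EQUAL SHARES)  Let $n_1\le s\le t$, and let $f(XY)$ be the total weight of the steps $XY$ between times $s$ and $t$. Then the $2e$ numbers $f(XY)$, taken over both directions of all pairs of a community, differ from each other by at most $3vW$.

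Consequently, of all weight passed in the community, an agent with $d$ partners receives a fraction that tends to $d/(2e)$.

PROOF  Let $r(X)$ be the rise of $\max(X)$ between times $s$ and $t$. For a pair of the community,
$$f(YX)=r(X)-\mathrm{gap}_t(X,Y)+\mathrm{gap}_s(X,Y).$$
So $|f(YX)-r(X)|\le W$ by Lemma IV.2.

List the agents so that $r(X_1)\ge\dots\ge r(X_v)$, and let $S=\{X_1,\dots,X_k\}$ with $k<v$. The net weight moved into $S$ is at most $W$. It equals the sum of $f(YX)-f(XY)$ over the pairs of the community with $X\in S$ and $Y\notin S$. There is at least one such pair, so one of them has $f(YX)-f(XY)\le W$. For that pair,
$$r(X_k)-r(X_{k+1})\le r(X)-r(Y)\le 3W.$$
Hence any two values of $r$ differ by at most $3(v-1)W$, and any two values of $f$ by at most $3(v-1)W+2W\le 3vW$. The last statement follows by letting $t$ tend to infinity. □

With a regular order of play and integer data, the pattern becomes strictly repetitive.

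COROLLARY IV.4  Suppose all weights and initial values are integers, the tokens move in a periodic order, and every agent breaks ties by a fixed ranking. Then the sequence of steps is eventually periodic.

PROOF  After time $n_1$, consider the state formed by the position in the period, the holders of the tokens, and the gaps of the cells of stability pairs. By Lemma IV.2 there are finitely many states. The next step uses a stability pair, so its receiver is the best ranked partner with gap zero. Thus the state determines the next step, and with it the next state. □

With a sufficiently irregular order of play, Weijland's conclusion returns for every token.

THEOREM IV.5  Suppose every token makes arbitrarily long runs of consecutive steps. Then every community is a single pair, so every token eventually alternates between two agents.

This holds almost surely if the moving token is drawn independently at each step from a fixed distribution that gives every token positive probability, however ties are broken.

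PROOF  Suppose a community has $e\ge2$ pairs. Take a run of one of its tokens after time $n_1$, and restart at the beginning of the run. The run contains at most one founding step. So some pair of the community has no loud step in the run, and by Lemma II.2 it is used in at most one direction.

Thus one of the $2e$ numbers $f(XY)$ for this run is zero. By Theorem IV.3 all are at most $3vW$, so the run has at most $6evW$ steps. This contradicts the assumption.

A random order as described almost surely contains arbitrarily long runs of each token, by the second Borel–Cantelli lemma. □

## V FLOWS

Which pairs can survive in a given game? For one token, Weijland reduced this question to choosing multiplicities for a possibly exponential number of cycles, and asked whether a subexponential algorithm exists [1, Section VI]. We give a polynomial algorithm for any number of unit tokens.

We use the following standard facts about networks with integer capacities [5, 6]:

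- The maximum value of a flow equals the minimum capacity of a cut.
- An integer flow that is not maximum can be increased by 1 along an augmenting path without repeated nodes.
- An integer flow of value $g$ decomposes into cycles and $g$ source-to-sink paths without repeated nodes.
- A maximum flow can be found with a number of arithmetic operations polynomial in the number of nodes.

NOTATION  An agent is *reachable* if a directed path of the network, possibly of length zero, leads to her from the initial holder of some token. For a set $S$ of agents, $k(S)$ is the number of tokens initially in $S$, and $c(S)$ is the total capacity of the arcs entering $S$.

THEOREM V.1 (FLOW THEOREM)  Consider a game with integer values and K tokens of weight 1, and color the pairs according to $\mathbf M_0$.

1. A white pair is not a stability pair of the game.
2. A blue pair $\{A,B\}$ is a stability pair if and only if $A$ or $B$ is reachable.
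3. A turquoise pair, with arc $AB$ of capacity $g$, is a stability pair if and only if $A$ is reachable and
$$k(S)+c(S)\ge g\quad\text{for every set } S \text{ with } A\in S,\ B\notin S.\tag{$*$}$$

These conditions can be tested in polynomial time, by one graph search and one maximum flow computation.

PROOF  Part 1 is Lemma II.2. For the other parts we make two observations.

- If tokens are moved along arcs, and no arc carries more than its capacity, then no record occurs. So all these steps are legal, and all blue cells stay blue.
- If a pair is blue and one of its agents holds a token, then that token can go back and forth forever.

Part 2. If $A$ or $B$ is reachable, move a token to her along a shortest path. All capacities are at least 1, so both observations apply. Conversely, a stability pair has a founding step. By Lemma II.4 its token came to $A$ or $B$ by quiet steps, and by Lemma II.2 these follow arcs.

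Part 3, necessity. By Theorem II.5 the step $BA$ occurs, so $(B,A)$ turns blue at some time. By Lemma IV.1, agent $A$ makes at least $g$ steps $AB$ while asleep. Before each of these, the token concerned has made only quiet steps. In particular $A$ is reachable.

Let $A\in S$ and $B\notin S$. At most $k(S)$ of these steps $AB$ are made by a token that has been in $S$ all along. To each of the others, assign the step by which its token last entered $S$. The assigned steps are quiet. They are distinct, because a step $AB$ takes its token out of $S$. By Lemma II.2 there are at most $c(S)$ of them. This proves $(*)$.

Part 3, sufficiency. Add a source $\sigma$ to the network, with a *token arc* of capacity $k(\{X\})$ to each agent $X$ and one *extra arc* of capacity $g$ to $B$. Let $A$ be the sink. A cut with sink side $S$ has capacity at least $g$ if $B\in S$, and capacity $k(S)+c(S)$ otherwise. So $(*)$ holds precisely when the maximum flow is at least $g$. This also gives the algorithm.

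Since $A$ is reachable, there is a flow of value 1 through a token arc. Augment it to an integer flow of value $g$. Augmenting paths do not return to $\sigma$, so that token arc still carries flow. The decomposition gives $g$ paths to $A$, of which at least one begins with a token arc and none uses $AB$.

For each path that begins with a token arc, take a separate token from the corresponding initial holder. Move it along the path and then from $A$ to $B$. Now $B$ holds a token. Send this token along each remaining path in turn, from $B$ to $A$, each time followed by the step $AB$.

No capacity is exceeded, and $AB$ is used exactly $g$ times. So $\{A,B\}$ is now blue and $B$ holds a token. □

In [1], a *stability pair of a matrix* is a stability pair of the one-token game for some choice of initial holder. Blue pairs always qualify and white pairs never do. The remaining case is now settled.

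COROLLARY V.2  A turquoise pair of an integer matrix, with arc $AB$ of capacity $g$, is a stability pair of the matrix if and only if the network admits a flow of value $g-1$ from $B$ to $A$.

PROOF  With one token $k(S)\le1$, so $(*)$ requires $c(S)\ge g-1$ for all relevant $S$. If the token starts at $A$, then $A$ is reachable and this requirement is equivalent to $(*)$. Now apply the max-flow min-cut theorem. □

Weights make no difference to the bound of Theorem II.5, but they do make a difference here.

THEOREM V.3  If integer weights are part of the input, it is strongly NP-hard to decide whether a given pair is a stability pair of a game. With numbers written in binary, it is NP-hard already for six agents.

PROOF  Let $m\ge2$, and let positive integers $w_1,\dots,w_K$ have sum $W=mb$. Deciding whether they can be split into $m$ groups of sum $b$ is strongly NP-complete, and it is NP-complete for $m=2$ (see 3-PARTITION and PARTITION in [7]).

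Take agents $P,U_1,\dots,U_m,A,B,Z$, and give $P$ tokens of weights $w_1,\dots,w_K$. The cells $(P,U_j)$, $(U_j,A)$, $(A,B)$, $(B,Z)$ and $(Z,B)$ get the value $W$. The cells $(U_j,P)$ get $W-b$, and all others get 0. The arcs are then $PU_j$ of capacity $b$, and $U_jA$ and $AB$ of capacity $W$.

If a split exists, send group $j$ from $P$ through $U_j$ and $A$ to $B$. No record occurs, and $\{A,B\}$ becomes blue. So it is a stability pair.

Conversely, let $\{A,B\}$ be a stability pair. By Theorem II.5 and Lemma IV.1, agent $A$ passes weight at least $W$ to $B$ while asleep. By Lemmas II.4 and II.2, the token in each such step has so far followed arcs, by quiet steps. No arc leaves $B$, so no token makes two such steps. Hence every token makes one, after a quiet step $PU_j$. These quiet steps have total weight at most $b$ for each $j$, so they define a split. □

## VI AFTERMATH

The starting point of this paper is Weijland's work [1], and we know of no earlier extension of his theorem to several tokens. The game, the colors and the gaps are his. Lemma II.2 adapts his lemma on white pairs and his count of increments, and Section V turns his cycle formulation into a flow problem.

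A threshold of one token per edge is familiar from chip-firing. Björner, Lovász and Shor [2] showed that an infinite chip-firing game on a connected graph needs at least as many chips as edges, and that this many suffice. The idea of charging each edge to its own token comes from that subject. Our construction in Theorem III.3(1) is their construction from an acyclic orientation, run backwards, and is also known as scheduling by edge reversal [3]. In chip-firing, however, the graph is given and a vertex serves all its neighbors at once. Here the graph is an outcome of play, and weighted tokens move one at a time. Our boundary between sleeping and waking is akin to the consistent snapshots of Chandy and Lamport [4].

Random walkers that share a reinforced environment have been studied by Erhard and Reis [8] and by Gantert, Michel and Reis [9]. Brânzei [10] analyzed reciprocal giving of divisible goods. These models have different rules, and we use no results about them.

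Several questions remain.

*Cycles and Unequal Weights*
Theorem III.3 treats equal weights, and forests with arbitrary weights. Which graphs with cycles can a given collection of unequal weights sustain?

*Delays*
Theorem II.5 holds for relaxed game sequences, whereas Sections III to V assume instantaneous passes. Does each separate community still need as many tokens as pairs when passes take time?

*Speed*
Under a uniformly random order of play, all communities are almost surely single pairs. Is the expected time until only these pairs are used polynomial in N, K, MAX and the weights?

*Production*
A token that expires can be treated as one that is held for good. The situation is different if new tokens keep appearing, because a token created at a sleeping agent may found a new pair. Which rules of production preserve a community effect?

## REFERENCES

[1] W.P. Weijland, *The Giving Game*, arXiv:2105.11761, 2021.

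[2] A. Björner, L. Lovász and P.W. Shor, *Chip-firing games on graphs*, European Journal of Combinatorics 12 (1991), 283–291.

[3] V.C. Barbosa and E. Gafni, *Concurrency in heavily loaded neighborhood-constrained systems*, ACM Transactions on Programming Languages and Systems 11 (1989), 562–584.

[4] K.M. Chandy and L. Lamport, *Distributed snapshots: determining global states of distributed systems*, ACM Transactions on Computer Systems 3 (1985), 63–75.

[5] L.R. Ford and D.R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[6] J. Edmonds and R.M. Karp, *Theoretical improvements in algorithmic efficiency for network flow problems*, Journal of the ACM 19 (1972), 248–264.

[7] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, 1979.

[8] D. Erhard and G. Reis, *Stochastic processes with competing reinforcements*, arXiv:2105.00880, 2021.

[9] N. Gantert, F. Michel and G. Reis, *Interacting edge-reinforced random walks*, arXiv:2311.08796, 2023.

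[10] S. Brânzei, *Tit-for-tat dynamics and market volatility*, arXiv:1911.03629, 2019.
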